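# Learning the Pareto Front with Optimal Sample Complexity and Regret for Every Gap Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Pareto front identification (PFI) in linear bandits with $K$ arms, context dimension $d$ and $L$ objectives. Earlier bounds involve the $d$ smallest gaps and leave logarithmic factors undetermined. One of these factors, $\log K$, can be as large as $d$. For $L\ge2$ and up to exponentially many arms, we determine the minimax sample complexity and the minimax Pareto regret up to universal constants, as functions of the whole sequence of gaps. The gaps beyond the $d$ smallest enter the sample complexity through a maximum, and the regret through a harmonic sum. One polynomial-time algorithm attains both rates, and pays only an additive iterated-logarithm term for not knowing the gaps. A variant has a regret bound that depends on the dominated arms alone, however large the Pareto front is.

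## 1 Introduction

When treatments or product designs are judged on several criteria, an experimenter usually wants every option that no other option dominates. The experiment has two costs: its length, and the loss from trying poor options along the way. Kim, Iyengar and Zeevi (2023) proposed to control both when the mean rewards are linear in a known context, a problem they call PFILin. They state bounds on both costs and argue that these are optimal up to logarithmic factors.

This paper determines both costs up to constants. Let $g_1\le\dots\le g_K$ be the gaps of the arms and $\delta$ the error probability. For unit noise and $K\le2^d$, the optimal sample complexity and regret are of order

$$
H=\sum_{k\le d}\frac{\log(kL/\delta)}{g_k^2}+d\max_{k>d}\frac{\log k}{g_k^2},
\qquad
G=\sum_{k\le d}\frac{\log(kL/\delta)}{g_k}+d\sum_{k>d}\frac1{k\,g_k}.
$$

Our contributions are the following.

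(i) We give an algorithm, `PFIwA`, that attains $H$ and $G$ together (Theorems 5.1 and 5.2). It needs no bound on the norm of the parameter and no initial phase of order $d^3$.

(ii) We prove matching lower bounds for every gap profile (Theorems 3.3 and 5.3). The regret bound uses a tree of codes in which all gap scales share the same coordinates and their costs still add up. The lower bounds also show that the $K$-free bounds stated by Kim et al. cannot hold for exponentially large $K$ (Remark 5.6).

(iii) We give a randomized design whose regret bound depends neither on the number of Pareto optimal arms nor on their gaps (Theorem 5.5).

**Table 1.** Bounds for unit noise, bounded parameters and $K\le 2^d$. Here $\bar g_1$ is the smallest gap of a dominated arm, and $g^\star_k=\max\{g_k,\bar g_1\}$.

| | Sample complexity | Pareto regret |
|---|---|---|
| Kim et al. (2023), as stated | $\sum_{k\le d}g_k^{-2}\log\frac{dL}{g_k\delta}+d^3\log\frac d\delta$ | $\frac d{\bar g_1}\log\frac d{\bar g_1\delta}+d^3\log\frac d{g_1\delta}$ |
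| Kone, Kaufmann and Richert (2025) | $\sum_{k\le d}g_k^{-2}\log\big(\frac{KL}\delta\log\frac2{g_k}\big)$ | none |
| This paper, upper bound | $H(g)+g_1^{-2}\log\log\frac e{g_1}$ | $G(g^\star)+\bar g_1^{-1}\log\log\frac e{\bar g_1}$ |
| This paper, lower bound (parameters unrestricted) | $H(g)$ | $G(g^\star)$ |

## 2 Related Work

Auer et al. (2016) introduced the gaps used here, along with an elimination algorithm for unstructured arms. For one objective, Tao et al. (2018) obtained a linear-bandit bound in terms of the $d$ smallest gaps. Degenne et al. (2019) and Zhong et al. (2023) studied regret and identification jointly for unstructured arms.

The closest works are Kim et al. (2023) and the GEGE algorithm of Kone, Kaufmann and Richert (2025). GEGE has the best gap-based sample bound for general $K$ that we know. The accompanying lower bound is $\sum_{k\le d}g_k^{-2}\log(1/\delta)$, which leaves the roles of $K$ and $L$ open. Like GEGE, we sample only undecided arms and keep a dominating arm active while it is needed. The phase lengths of GEGE already use the number of surviving arms, so a finer analysis would recover part of our gain. That analysis would give a sum in place of the maximum in $H$, and an iterated logarithm for each of the first $d$ terms.

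Crepon et al. (2024) and Kone, Jourdan and Kaufmann (2025) obtain instance-wise optimal sample complexity for Gaussian noise as $\delta\to0$. That limit does not see the terms studied here. For one objective, Katz-Samuels et al. (2020) and Maiti et al. (2026) give bounds that depend on the geometry of the contexts. Li et al. (2019) prove regret lower bounds involving $\log K$ when the contexts change between rounds.

For unstructured best-arm identification, Aronow et al. (2026) and Yao et al. (2026) settled the gap-entropy conjecture, with one additive iterated logarithm. A term of this kind is unavoidable already for two arms with an unknown gap (Farrell, 1964). We credit the techniques we borrow where they are used.

## 3 Problem Formulation: Gap Profiles in Linear Bandits

Let $K\ge d\ge2$. Arm $k\in[K]$ has a known context $x_k\in\mathbb R^d$ with $\|x_k\|\le1$. The contexts need not span $\mathbb R^d$. The mean reward of arm $k$ is $y_k=\Theta_\star^\top x_k\in\mathbb R^L$, where $\Theta_\star$ is unknown.

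Pulling $a_t$ reveals $y_{a_t}+\eta_t$. The noise $\eta_t$ is independent of $a_t$ and of the past. Its coordinates are centered and $\sigma$-sub-Gaussian for a known $\sigma$, and they may be dependent. Throughout, $\delta\in(0,1/2]$ and $\epsilon\in(0,\sigma]$. The symbols $c,C,\lesssim,\gtrsim$ refer to universal constants.

Arm $j$ *dominates* arm $k$ if $y_j\ge y_k$ coordinatewise and $y_j\ne y_k$. The Pareto front $\mathcal P_\star$ is the set of undominated arms. Put

$$
\mu(k,j)=\min_{\ell\in[L]}(y_j^\ell-y_k^\ell),\qquad M(k,j)=\max\{0,-\mu(k,j)\},\qquad \Delta_k^\star=\max_{j\in[K]}\mu(k,j)\ge0,
$$

and $\Delta^\star_{\max}=\max_k\Delta_k^\star$. We call $\mu(k,j)$ the *margin* of the pair. For a dominated arm $k$, the maximum defining $\Delta_k^\star$ is attained at some $k^\star\in\mathcal P_\star$, which we fix.

**Definition 3.1 (PFI success condition).** An algorithm *succeeds* if it stops and outputs a set $\mathcal P\supseteq\mathcal P_\star$ in which every arm has $\Delta_k^\star\le\epsilon$. We write $\tau$ for its number of pulls and $R=\sum_{t\le\tau}\Delta^\star_{a_t}$ for its Pareto regret.

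We use the gaps of Auer et al. and Kim et al. A dominated arm has $\Delta_k=\Delta^\star_k$. An arm $k\in\mathcal P_\star$ has

$$
\Delta_k=\min\Big\{\min_{j\in\mathcal P_\star\setminus\{k\}}\min\{M(k,j),M(j,k)\},\ \min_{j\notin\mathcal P_\star}\big(M(j,k)+\Delta_j^\star\big)\Big\}.
$$

Sort the gaps as $\Delta_{(1)}\le\dots\le\Delta_{(K)}$. For every arm $k$ there is another arm whose gap is no larger, namely $k^\star$ or the minimizing $j$. Hence $\Delta_{(1)}=\Delta_{(2)}$.

**Definition 3.2 (Gap profile).** A *profile* is a sequence $\epsilon\le g_1=g_2\le\dots\le g_K\le\sigma$. The profile of an instance is the sequence $(\Delta_{(k)})$ clipped to $[\epsilon,\sigma]$. The class $\mathcal I(g)$ consists of all instances (contexts, parameter and noise law) with $\Delta_{(k)}>g_k$ for all $k$ and $\Delta^\star_{\max}\le110\sigma$.

Let $r_\epsilon=1+\lceil\log_3(\sigma/\epsilon)\rceil$ and $\bar K=\min\{K,2^dr_\epsilon\}$. With empty sums and maxima equal to zero, define

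$$
H(g)=\sum_{k\le d}\frac{\log(kL/\delta)}{g_k^2}+d\max_{d<k\le\bar K}\frac{\log k}{g_k^2},
\qquad
G(g)=\sum_{k\le d}\frac{\log(kL/\delta)}{g_k}+d\sum_{d<k\le\bar K}\frac1{k\,g_k}.
$$

Our lower bounds assume

$$
L\ge2,\qquad\delta\le1/100,\qquad\bar K\le4^d. \tag{1}
$$

The last condition fails only when $K>4^d$ and, in addition, $\sigma/\epsilon$ is doubly exponential in $d$. The upper bounds do not need (1).

**Theorem 3.3 (A lower bound on sample complexity).** *Assume (1) and let $g$ be any profile. Suppose an algorithm succeeds with probability at least $1-\delta$ on every instance of $\mathcal I(g)$. Then on some instance of $\mathcal I(g)$ with Gaussian noise,*

$$\mathbb P\big(\tau\ge c\,\sigma^2H(g)\big)\ge1/4.$$

## 4 Estimating Rewards with Undecided Arms

**Overview.** An arm that is still undecided at accuracy $\gamma$ has regret $O(\gamma)$, so we sample only such arms (Section 4.1). To reach $H$, we reuse samples across accuracies and avoid spending error probability at accuracies where nothing can be decided (Section 4.2). Section 4.3 gives the design behind contribution (iii).

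### 4.1 Exploration with a Spanner

A *spanner* of $A\subseteq[K]$ is a nonempty set $B\subseteq A$ such that every $x_k$ with $k\in A$ equals $\sum_{b\in B}c_{kb}x_b$ for some $c_k$ with $\|c_k\|_2\le1$ (Hazan and Karnin, 2016). We always use spanners with at most $3d$ arms (Lemma B.1), and take $c_k$ of minimum norm.

A *batch of size $n$ for $A$* pulls each arm of a spanner $n$ times. From the sample means $\bar Y_b$ it returns $\hat y_k=\sum_bc_{kb}\bar Y_b$ for all $k\in A$.

**Lemma 4.1 (Error of a batch).** *Each coordinate of $\hat y_k-y_k$ is $(\sigma/\sqrt n)$-sub-Gaussian. For any $U\subseteq A$ fixed before the batch is drawn,*

$$
\mathbb P\Big(\max_{k\in U}\|\hat y_k-y_k\|_\infty>\gamma/2\Big)\le2L\min\{|U|,5^d\}\exp\Big(-\frac{n\gamma^2}{32\sigma^2}\Big).
$$

### 4.2 Reusing and Auditing a Batch

As arms are decided, the union bound in Lemma 4.1 shrinks, so the same batch supports a finer accuracy. This is the step-down idea of Holm (1979). The surviving arms depend on the batch, so we enclose them in a deterministic set. The size of that set is bounded by the number of survivors one step earlier, which the algorithm knows.

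Before acting on its estimates, the algorithm *audits* one proposed decision with fresh samples. Testing before eliminating goes back to Chen and Li (2015) and Chen et al. (2017), who test a fraction of the arms. Here one pair is enough, and only this pair pays for the union bound over accuracies.

### 4.3 Spreading Samples over Layers

The few arms in a spanner may all be dominated. To limit the resulting regret, we peel off disjoint spanners, as Koutis (2014) does for graphs. Let $B_i$ be a spanner of $A\setminus(B_1\cup\dots\cup B_{i-1})$, with $B_i=\emptyset$ once $A$ is exhausted. *Block* $j\ge0$ consists of the layers $B_i$ with $2^j\le i<2^{j+1}$.

Given $\gamma\le\sigma$ and $\delta'\le1/2$, the *layered design* uses batches of size $n=\lceil8\sigma^2/\gamma^2\rceil$. It draws $\lambda=\lceil\log(62dL/\delta')\rceil$ batches on $B_1$. For each $j\ge1$, it draws one batch on a uniformly random layer of block $j$. An arm in block $j$ is estimated by averaging its estimates from the batches on $B_1$ and on blocks $1,\dots,j-1$.

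**Lemma 4.2 (Layered design).** *With probability at least $1-\delta'$, we have $\|\hat y_k-y_k\|_\infty\le\gamma/2$ for all $k\in A$. For any fixed nonempty $U\subseteq A$, with probability at least $1-\delta'$, the arms of $U$ receive at most*

$$C\sigma^2\gamma^{-2}\min\{|U|,d\}\log(d|U|L/\delta')$$

*pulls in total. For $U=A$ this bound always holds.*

The design does not depend on $U$, so the lemma applies to the unknown set of dominated arms.

## 5 Algorithm for Pareto Front Identification with Optimal Regret

### 5.1 The `PFIwA` Algorithm

The algorithm keeps a set $E_r$ of ordered pairs $(k,j)$ for which it is still open whether $j$ dominates $k$. Let $A_r$ be the set of arms that occur in $E_r$. Put $\gamma_r=\sigma3^{-r}$ and $\langle r\rangle=\min\{r,\,r_\epsilon+1-r\}$.

> **Algorithm 1: PFI with audits (`PFIwA`).**
>
> Let $E_{-1}=E_0$ be the set of all ordered pairs of distinct arms. For steps $r=1,\dots,r_\epsilon$, while $E_{r-1}\ne\emptyset$:
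>
> 1. Set $N_r=\min\{|A_{r-2}|,\bar K\}$. Let $n_r$ be the least power of two that is at least $160\cdot9^r\log(4N_rL/\delta)$.
> 2. If $n_r$ exceeds the size of every earlier batch, draw a batch of size $n_r$ for $A_{r-1}$. Compute margins $\hat\mu$ from the latest batch.
> 3. *Flag* each $(k,j)\in E_{r-1}$ with $|\hat\mu(k,j)|>2\gamma_r$.
> 4. If some pair is flagged, choose one and pull each of its arms $t_r=\lceil72\cdot9^r\log(32L\langle r\rangle^2/\delta)\rceil$ times. The audit *passes* if the margin of these sample means exceeds $2\gamma_r/3$ in absolute value.
> 5. If an audit passed, *update*: reject $k$ for each flagged $(k,j)$ with $\hat\mu(k,j)>0$, and let $E_r$ be the unflagged pairs of $E_{r-1}$ that contain no rejected arm. Otherwise set $E_r=E_{r-1}$.
>
> Output the arms that were never rejected.

The variant `PFIwL` replaces lines 1 and 2 by the layered design for $A_{r-1}$, with $\gamma=\gamma_r$ and $\delta'=\delta/(8\langle r\rangle^2)$. It omits the audit and always updates. Both algorithms run in time polynomial in $K$, $L$ and the number of pulls.

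### 5.2 Sample Complexity and Regret Analysis

For $x\in[\epsilon,\sigma]$, let

$$\iota(x)=\log\big(1+\log\min\{\sigma/x,\ x/\epsilon\}\big).$$

**Theorem 5.1 (An upper bound on sample complexity).** *On any instance with profile $g$, with probability at least $1-\delta$, `PFIwA` succeeds and*

$$\tau\lesssim\sigma^2\Big(H(g)+\frac{\iota(g_1)}{g_1^2}\Big).$$

We always have $H(g)\lesssim\sum_{k\le d}g_k^{-2}\log(KL/\delta)$, so the bound is never worse in order than that of GEGE in Table 1. It can be smaller by a factor of order $d$, for example when $K=2^d$ and only two gaps are small. When $K$ is polynomial in $d$, the second term of $H$ is absorbed by the first.

Let $S$ be the number of dominated arms. If $S=0$ the regret is zero, so assume $S\ge1$. Let $\bar g_1\le\dots\le\bar g_S$ be their gaps clipped to $[\epsilon,\sigma]$, and put $g_k^\star=\max\{g_k,\bar g_1\}$.

**Theorem 5.2 (An upper bound on Pareto regret).** *On the event of Theorem 5.1,*

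$$R\lesssim\sigma^2\Big(G(g^\star)+\frac{\iota(\bar g_1)}{\bar g_1}\Big)+\Delta^\star_{\max}\,d\log\frac{\bar KL}\delta.$$

*The last term is $O(\sigma^2G(g^\star))$ whenever $\Delta^\star_{\max}\lesssim\sigma$.*

**Theorem 5.3 (A lower bound on Pareto regret).** *Under the hypotheses of Theorem 3.3, on some instance of $\mathcal I(g)$ with Gaussian noise,*

$$\mathbb P\big(R\ge c\,\sigma^2G(g)\big)\ge1/4.$$

Since $g^\star$ is itself a profile, Theorem 5.3 also shows that the dependence of $G(g^\star)$ on $\bar g_1$ is sharp.

**Corollary 5.4 (The minimax region).** *Assume (1) and let $g$ be any profile. Call $(T_0,R_0)$ attainable if some algorithm, on every instance of $\mathcal I(g)$, succeeds with $\tau\le T_0$ and $R\le R_0$ with probability at least $1-\delta$. Then $(C\sigma^2H(g),C\sigma^2G(g))$ is attainable, and every attainable pair has $T_0\ge c\sigma^2H(g)$ and $R_0\ge c\sigma^2G(g)$.*

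Thus, over each class $\mathcal I(g)$, the two goals conflict by at most a constant factor.

For a finite nondecreasing sequence $h$ in $[\epsilon,\sigma]$ and $s\in\{1,2\}$, define

$$\Psi_s(h)=\sum_{k\le d}\frac{\log(dL/\delta)+\iota(h_k)}{h_k^s}+d\sum_{k>d}\frac1{k\,h_k^s},$$

where both sums run over the indices of $h$.

**Theorem 5.5 (Regret independent of the front).** *On any instance, with probability at least $1-\delta$, `PFIwL` succeeds with*

$$\tau\lesssim\sigma^2\Psi_2(g),\qquad R\lesssim\sigma^2\Psi_1(\bar g)+\Delta^\star_{\max}\min\{S,d\}\log(dSL/\delta).$$

This sample bound is still no worse in order than that of GEGE, and the regret bound does not involve $K$.

**Remark 5.6.** In general the dependence on $K$ cannot be dropped. Take $K=2^d$, $L=2$, $\sigma=1$, $\delta=1/100$ and $g_k=\epsilon=d^{-2}$. Lemma A.3 with one level and $\log q_r\asymp d$ gives instances with parameters of bounded norm that force $\Omega(d^6)$ pulls and $\Omega(d^4)$ regret. Theorems 5.1 and 5.2 of Kim et al. would give $O(d^5\log d)$ and $O(d^3\log d)$. Restricting to the span of the contexts, as their assumptions require, only lowers these bounds.

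## A Missing Proofs

We use the following consequence of $N!\ge N^{N/2}$ several times:

$$\sum_{k\le N}\log(kL/\delta)\ge\tfrac N2\log(NL/\delta). \tag{2}$$

### A.1 Proof of Theorems 3.3 and 5.3

Fix a profile and an algorithm as in Theorem 3.3. Let $H_1$ and $G_1$ be the sums over $k\le d$ in $H(g)$ and $G(g)$. All gaps in $\mathcal I(g)$ exceed $\epsilon$, so success means outputting exactly $\mathcal P_\star$.

**Lemma A.1 (The $d$ smallest gaps).** *Theorems 3.3 and 5.3 hold with $H_1$ and $G_1$ in place of $H(g)$ and $G(g)$.*

*Proof.* **Step 1. Constructing the instances.** Let $m=\lfloor d/2\rfloor$, $b_i=2g_{2i}$ and $v=(10\sigma,-10\sigma,0,\dots,0)\in\mathbb R^L$. For $z\in\{0,\dots,L\}^m$, with the convention $e_0=0$, set

$$y_{2i-1}=iv,\quad y_{2i}=iv-b_i\mathbf 1+2b_ie_{z_i}\quad(i\le m),\qquad y_k=kv\quad(k>2m).$$

These means are linear in the contexts $x_k=e_k/K$ for $k\le d$ and $x_k=ke_1/K$ for $k>d$. The noise is $N(0,\sigma^2I_L)$.

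Two arms attached to different multiples of $v$ have $M\ge6\sigma$ in both directions. Arm $2i$ is dominated exactly when $z_i=0$, and then $\Delta_{2i}^\star=b_i$. In all cases both arms of pair $i$ have gap $b_i$, and the unpaired arms have gap at least $6\sigma$. So every instance lies in $\mathcal I(g)$.

Draw the $z_i$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $[L]$. Let $T_i$ count the pulls of arm $2i$, and put $\bar t_i=\sigma^2\log(iL/\delta)/(80b_i^2)$. Let $p_i$ be the probability that $z_i\neq0$ and the output is $\mathcal P_\star\setminus\{2i\}$. These are disjoint failure events, so $\sum_ip_i\le\delta$.

**Step 2. Changing one pair.** Fix the coordinates of $z$ other than $i$. Let $\mathcal E$ be the event that the algorithm stops with $T_i\le\bar t_i$ and outputs the front corresponding to $z_i=0$. Generate all rewards in advance. Then $\mathcal E$ is determined by the first $\lfloor\bar t_i\rfloor$ rewards of arm $2i$, the rewards of the other arms, and the algorithm's random seed.

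Let $P_\ell$ be the law of these data when $z_i=\ell$, and let $\bar P=L^{-1}\sum_{\ell\ge1}P_\ell$. Put $x=4b_i^2\lfloor\bar t_i\rfloor/\sigma^2\le\frac1{20}\log(iL/\delta)$. Gaussian integration and the convexity of $u\mapsto1/u$ give

$$\chi^2(\bar P\|P_0)=\frac{e^x-1}L,\qquad \mathbb E_{P_0}\frac{dP_0}{d\bar P}\le\frac1L\sum_{\ell\ge1}\mathbb E_{P_0}\frac{dP_0}{dP_\ell}=e^x.$$

If $L\ge i/\delta$, then $\chi^2\le L^{-0.9}\le100^{-0.9}$, and so $P_0(\mathcal E)\le\delta+\frac12\sqrt{\chi^2}\le1/8$. Otherwise $e^x\le(i/\delta)^{0.1}$, and the Cauchy–Schwarz inequality gives

$$P_0(\mathcal E)\le\sqrt{e^x\bar P(\mathcal E)}\le\tfrac18+2(i/\delta)^{0.1}\bar P(\mathcal E).$$

The average of $\bar P(\mathcal E)$ over the other coordinates is at most $2p_i$. In both cases, therefore,

$$\mathbb P(z_i=0,\ T_i>\bar t_i)\ge\tfrac12-\delta-\tfrac1{16}-2(i/\delta)^{0.1}p_i.$$

**Step 3. Summing over pairs.** Take weights $\omega_i=\bar t_i$ for the sample complexity, or $\omega_i=b_i\bar t_i$ for the regret. Let $\Omega=\sum_i\omega_i$ and $X=\sum_i\omega_i\mathbb I(z_i=0,T_i>\bar t_i)$. Then $\tau\ge X$ or $R\ge X$, respectively.

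By (2) and the monotonicity of $b_i$, we have $i\omega_i\le2\Omega$. Hence

$$\mathbb EX\ge\Omega\big(\tfrac12-\delta-\tfrac1{16}-4\delta^{0.9}\big)\ge\Omega/3.$$

Lemma B.3 gives $\mathbb P(X\ge\Omega/9)\ge1/4$ under the prior, and so for some fixed $z$. Finally, the weight of pair $i$ bounds the terms $k=2i$ and $k=2i+1$ of $\sigma^2H_1$ or $\sigma^2G_1$ up to a constant. Pair 1 also bounds the term $k=1$, because $g_1=g_2$. ∎

The remaining terms need a finite set of parameters that adaptive measurements cannot tell apart. The next proof is a soft-covering argument in the spirit of Wyner (1975) and Han and Verdú (1993). A VC bound makes it uniform over learners, which matters because the learner knows the code.

**Lemma A.2 (A code that resists adaptive measurements).** *There is a universal $C_1\ge60$ with the following property. If $p\ge2$ and $C_1\log p\le\log q\le p/100$, there are $u(1),\dots,u(q)\in\mathbb R^p$, of norm at most $2$ and at pairwise distance at least $1$, for which the following holds.*

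*Let $J$ be uniform on $[q]$. A learner adaptively chooses a bounded number of vectors $v_t$, always with $\sum_t\|v_t\|^2\le p\log(q)/100$. It observes $\langle v_t,u(J)\rangle$ plus independent $N(0,1)$ noise, and then lists at most five indices. The list contains $J$ with probability at most $1/4$.*

*Proof.* **Step 1. Choosing the code.** Draw the points independently from $\Gamma=N(0,I_p/p)$, and let $\nu$ be their empirical measure. The standard bounds $\mathbb P(\chi^2_p>4p)\le e^{-p/16}$ and $\mathbb P(\chi_p^2<p/2)\le e^{-p/16}$ show that the norm and distance conditions fail with probability at most $q^2e^{-p/16}\le q^{-2}$.

By Lemma B.2 and Markov's inequality, for $C_1$ large, with probability at least $1/2$,

$$|\nu(f>0)-\Gamma(f>0)|\le q^{-1/3}\quad\text{for all polynomials $f$ of degree at most 2.} \tag{3}$$

Fix points with all these properties.

**Step 2. The Gaussian prior.** Condition on the learner's seed, and pad with $v_t=0$ to a fixed length. Let $P_u$ be the law of the observations $Y$ under parameter $u$. Let $Q=\int P_u\,d\Gamma(u)$ and $\Lambda(u)=(dP_u/dQ)(Y)$. Write $\mathbb P_\Gamma$ and $\mathbb P_\nu$ for the joint laws of $(u,Y)$ under the two priors.

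Under $\Gamma$ the posterior is Gaussian, with covariance $\Sigma_t\preceq I_p/p$. By the chain rule for mutual information,

$$\mathbb E_\Gamma\log\Lambda=\tfrac12\,\mathbb E_\Gamma\sum_t\log(1+v_t^\top\Sigma_{t-1}v_t)\le\frac{\log q}{200}.$$

The negative part of $\log\Lambda$ has mean at most $\mathbb E_\Gamma[1/\Lambda]=1$. With $\Lambda_0=q^{1/6}$, Markov's inequality gives

$$\mathbb P_\Gamma(\Lambda>\Lambda_0)\le0.03+6/\log q.$$

**Step 3. Transfer to the code.** For fixed $Y$ the vectors $v_t$ are fixed, so $\log\Lambda(u)$ is a polynomial of degree at most 2 in $u$. Moreover,

$$\Lambda\,\mathbb I(\Lambda\le\Lambda_0)=\int_0^{\Lambda_0}\big[\mathbb I(\Lambda>s)-\mathbb I(\Lambda>\Lambda_0)\big]\,ds.$$

By (3), the integrals of this function under $\nu$ and $\Gamma$ differ by at most $2\Lambda_0q^{-1/3}$. Integrating over $Y\sim Q$ gives

$$\mathbb P_\nu(\Lambda\le\Lambda_0)\ge\mathbb P_\Gamma(\Lambda\le\Lambda_0)-2q^{-1/6}.$$

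Changing measure to $Q$ also gives $\mathbb P_\nu(J\text{ is listed},\ \Lambda\le\Lambda_0)\le5\Lambda_0/q$. So $J$ is listed with probability at most

$$0.03+6/\log q+2q^{-1/6}+5q^{-5/6}\le1/4,$$

since $\log q\ge40$. ∎

**Lemma A.3 (A tree of codes).** *Let $p=d-2$, $\rho=1/100$ and $h_r=\sigma\rho^{3r}$. Let $\mathcal R$ be a nonempty finite set of nonnegative integers, called levels. For each $r\in\mathcal R$, suppose that $(p,q_r)$ satisfies the hypothesis of Lemma A.2. Suppose also that $Q_r=\prod_{s\in\mathcal R,\,s\ge r}q_s$ satisfies $Q_r\le K$ and $g_{Q_r}\le h_r$.*

*(a) On some instance of $\mathcal I(g)$, we have $R\gtrsim d\sigma^2\sum_{r\in\mathcal R}\log(q_r)/h_r$ with probability at least $1/4$.*

*(b) If $\mathcal R=\{r\}$, then on some instance of $\mathcal I(g)$, we have $\tau\gtrsim d\sigma^2\log(q_r)/h_r^2$ with probability at least $1/4$.*

*These instances have Gaussian noise, and the columns of $\Theta_\star$ have norm $O(\sigma)$.*

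*Proof.* **Step 1. Constructing the instances.** All $L$ objectives have the same mean and the same $N(0,\sigma^2)$ noise variable, so we treat rewards as scalars. Sums over levels run over $\mathcal R$. Put $\alpha_r=\rho^r$ and $\beta_r=4\sigma\rho^{2r}$, so that $\alpha_r\beta_r=4h_r$.

Let $u_r(\cdot)$ be the code of size $q_r$. A *leaf* is an element $z\in\prod_r[q_r]$. Write $u_r^z=u_r(z_r)$ and

$$\theta^z=\sum_r\beta_ru_r^z,\qquad \xi^z=\sum_r\alpha_ru_r^z,\qquad\psi(z)=\sum_{s<r}\alpha_s\beta_r\langle u_s^z,u_r^z\rangle.$$

A subscript $<r$ or $>r$ denotes the corresponding partial sum. For a leaf $w$, define the affine function

$$f_w(\theta)=\sum_r\alpha_r\big\langle u_r^w,\ \theta-\theta^w_{<r}-\tfrac12\beta_ru_r^w\big\rangle=\langle\xi^w,\theta\rangle+f_w(0). \tag{4}$$

Each leaf $w$ is an arm, with context $(\xi^w,f_w(0)/\sigma,1)\in\mathbb R^d$. The remaining arms are *fillers*, with context $(0,-60,0)$. Instance $z$ has parameter $(\theta^z,\sigma,-\psi(z))$. Thus leaf $w$ has mean $f_w(\theta^z)-\psi(z)$, and a filler has mean $-60\sigma$.

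Geometric sums give $|f_w(0)|,|f_w(\theta^z)|\le41\sigma$ and $|\psi(z)|\le\sigma$. All contexts have norm at most $60$. We normalize by dividing them by $60$ and multiplying the parameter by $60$.

**Step 2. Computing the gaps.** Suppose $w$ first differs from $z$ at level $r$. In $f_z(\theta^z)-f_w(\theta^z)$, the terms of (4) before level $r$ cancel. Level $r$ contributes

$$\tfrac12\alpha_r\beta_r\|u_r^z-u_r^w\|^2+\alpha_r\langle u_r^z-u_r^w,\theta^z_{>r}\rangle.$$

The first summand lies between $\frac12\alpha_r\beta_r$ and $8\alpha_r\beta_r$. Since $\|\theta^z_{>r}\|\le3\rho^2\beta_r$, the second has absolute value at most $12\rho^2\alpha_r\beta_r$.

At a level $s>r$, for both $w$ and $z$, the second vector in the inner product of (4) has norm at most $4\sum_{s'\ge r}\beta_{s'}\le5\beta_r$. These levels together contribute at most $20\beta_r\sum_{s>r}\alpha_s\le0.21\alpha_r\beta_r$ in absolute value. Hence

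$$h_r<f_z(\theta^z)-f_w(\theta^z)<33h_r. \tag{5}$$

So $\mathcal P_\star=\{z\}$, and fillers have gaps in $[10\sigma,110\sigma]$. The gap of $z$ equals the smallest of the other gaps.

List $z$ first, then the other leaves by decreasing level of first disagreement, and then the fillers. A leaf that first disagrees at level $r$ has position at most $Q_r$ and gap above $h_r\ge g_{Q_r}$. So the arm in position $k$ has gap above $g_k$ for every $k$, and the instance lies in $\mathcal I(g)$.

**Step 3. The cost of one level.** Let $z$ be uniform. Fix $r$ and condition on all labels of $z$ except $z_r$. The mean of leaf $w$ is then a known constant plus $\langle v_w,u_r^z\rangle$, where

$$v_w=\beta_r(\xi^w-\xi^z_{<r})-\alpha_r\theta^z_{>r}.$$

Let $s(w)$ be the first level before $r$ at which $w$ differs from $z$, or $r$ if there is none. Neither $v_w$ nor $s(w)$ depends on $z_r$. The common prefix of $w$ and $z$ cancels in $v_w$, which is the purpose of $\psi$. This gives

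$$\|v_w\|\le5\alpha_{s(w)}\beta_r=20h_r\rho^{s(w)-r}.$$

Charge $\rho^{2(s(w)-r)}\ge1$ for a pull of leaf $w$. Charge $1$ for a pull of a filler, whose mean does not depend on $z$. Run the algorithm until it stops, or until its next pull would take the total charge above

$$W_r=\frac{p\,\sigma^2\log q_r}{4\cdot10^4\,h_r^2}.$$

Here $W_r\ge4$, because $p\ge100\log q_r$, $\log q_r\ge40$ and $h_r\le\sigma$. After subtracting the known constants and dividing by $\sigma$, this truncated run is a learner as in Lemma A.2.

Let the learner list each label $a$ for which the leaves with prefix $(z_{<r},a)$ received at least $W_r/4$ pulls. There are at most four such labels. If the algorithm has stopped and output a single leaf $w$, the learner also lists $w_r$.

With probability at least $3/4-\delta$, the list misses $z_r$ and the full run outputs $\{z\}$. On this event the run was cut short. Including the pull at which it was cut, the total charge exceeds $W_r$. Leaves that agree with $z$ through level $r$ account for at most $W_r/4+1\le W_r/2$ of it.

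In the full run, let $T_{\rm f}$ count the pulls of fillers, and let $T_s$ count the pulls of leaves that first disagree with $z$ at level $s$. We have shown that, with probability at least $1/2$,

$$T_{\rm f}+\sum_{s\le r}\rho^{2(s-r)}T_s\ge W_r/2. \tag{6}$$

If $\mathcal R=\{r\}$, the left side is at most $\tau$. This proves (b).

**Step 4. Adding the levels.** Multiply the left side of (6) by $h_r$ and sum over $r$. Since $h_r\rho^{2(s-r)}=h_s\rho^{r-s}$, the total is at most

$$2\Big(\sigma T_{\rm f}+\sum_sh_sT_s\Big)\le2R,$$

by (5). Thus $4R\ge X$, where $X=\sum_rh_rW_r\,\mathbb I\big((6)\text{ holds at level }r\big)$. Lemma B.3 gives $X\ge\frac19\sum_rh_rW_r$ with probability at least $1/4$. The same holds for some fixed $z$, which proves (a). ∎

*Proof of Theorems 3.3 and 5.3.* Let $q(\kappa)=2^{\lfloor\kappa/400\rfloor}$. Choose a universal $C_2$ so large that $C_2\log d\le\kappa\le2d$ implies three things: $d\ge4$, $\log q(\kappa)\gtrsim\kappa$, and the hypothesis of Lemma A.2 for $(d-2,q(\kappa))$. By (2),

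$$d\log(d)/g_d^2\le2H_1,\qquad d\log(d)/g_d\le2G_1. \tag{7}$$

**Sample complexity.** By Lemma A.1, it remains to treat the maximum in $H(g)$. Let $k$ attain it, and put $\kappa=\lfloor\log_2k\rfloor\le2d$. If $\kappa<C_2\log d$, this term is $O(H_1)$ by (7). Otherwise choose $r$ with $\rho^3h_r<g_k\le h_r$, and apply Lemma A.3(b) with $q_r=q(\kappa)\le k$.

**Regret.** Let $\kappa_r$ be the number of integers $j$ with $d\le2^j\le\bar K$ and $\rho^3h_r<g_{2^j}\le h_r$. Then $\kappa_r\le2d$. Grouping the indices $k$ between consecutive powers of two gives

$$\sum_{d<k\le\bar K}\frac1{kg_k}\le\frac1{g_d}+\rho^{-3}\sum_{r\ge0}\frac{\kappa_r}{h_r}.$$

Let $\mathcal R=\{r:\kappa_r\ge C_2\log d\}$ and $q_r=q(\kappa_r)$. Every level with $\kappa_r\ge1$ has $h_r\ge g_d$, so the levels outside $\mathcal R$ contribute $O(\log(d)/g_d)$. By (7),

$$G(g)\lesssim G_1+d\sum_{r\in\mathcal R}\frac{\log q_r}{h_r}.$$

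For $r\in\mathcal R$, let $j_r$ be the largest $j$ with $2^j\le\bar K$ and $g_{2^j}\le h_r$. Then $\sum_{s\ge r}\kappa_s\le j_r$. Hence $Q_r\le2^{j_r}\le K$ and $g_{Q_r}\le h_r$. Apply Lemma A.1 or Lemma A.3(a), according to which of the two terms is larger. ∎

### A.2 Proof of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Let $\bar\eta^\ell\in\mathbb R^B$ collect the averaged noise in objective $\ell$. The error for arm $k$ is $\langle c_k,\bar\eta^\ell\rangle$. For any $\|c\|\le1$, the variable $\langle c,\bar\eta^\ell\rangle$ is $(\sigma/\sqrt n)$-sub-Gaussian. A union bound gives the claim with the factor $|U|$.

The minimum-norm vectors $c_k$ lie in a subspace of dimension at most $d$. Its unit sphere has a $1/2$-net with at most $5^d$ points. The supremum of $\langle c,\bar\eta^\ell\rangle$ over the sphere is at most twice its maximum over the net. A union bound at level $\gamma/4$ gives the claim with the factor $5^d$. ∎

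*Proof of Lemma 4.2.* Condition on the chosen layers. Block $j$ has at most $3d2^j$ arms. Each is estimated by an average of at least $\lambda+j-1$ independent batches, and each of these batches is on a spanner of a set containing that arm. By the first part of Lemma 4.1, the failure probability is at most

$$\sum_{j\ge0}3d2^j\cdot2Le^{-(\lambda+j-1)}\le62dLe^{-\lambda}\le\delta'.$$

The layers are disjoint, so the layer chosen in block $j$ meets $U$ with probability at most $|U|2^{-j}$. Let $J=\lceil\log_2(|U|/\delta')\rceil$. With probability at least $1-\delta'$, no chosen layer beyond block $J$ meets $U$. For $U=A$, all such layers are empty. On this event $U$ receives at most $n(\lambda+J)\min\{|U|,3d\}$ pulls. ∎

### A.3 Correctness of `PFIwA`

For $k\ne j$, define $D(k,j)=\max\{|\mu(k,j)|,\Delta_k^\star,\Delta_j^\star\}$.

**Lemma A.4 (Close pairs have small gaps).** *We have $\max\{\Delta_k,\Delta_j\}\le2D(k,j)$.*

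*Proof.* The claim is immediate for a dominated arm. Note that $M(k,j)\le D(k,j)$.

If $j\in\mathcal P_\star$, then $\Delta_j\le M(k,j)+\Delta_k^\star$, whether or not $k$ is dominated.

Now let $k\in\mathcal P_\star$. If $j\in\mathcal P_\star$, then $\Delta_k\le M(k,j)$. If $j$ is dominated and $j^\star\ne k$, then $\Delta_k\le M(k,j^\star)\le M(k,j)$. If $j^\star=k$, then $\Delta_k\le M(j,k)+\Delta_j^\star=\Delta_j^\star$. ∎

For $r\ge0$, let $F_r=\{(k,j):k\ne j,\ D(k,j)\le\gamma_r\}$. Let $F_{-1}=E_0$. These sets are deterministic and nested.

**Lemma A.5 (Invariant).** *With probability at least $1-\delta$, after every executed step $r$:*

*(a) $F_r\subseteq E_r\subseteq F_{r-1}$;*

*(b) no Pareto optimal arm has been rejected, and every unrejected dominated arm $k$ has $(k,k^\star)\in E_r$.*

*Proof.* **Step 1. The audits.** At step $r$, the two sample means are within $\gamma_r/6$ of the true means in all coordinates, except with probability $\delta/(8\langle r\rangle^2)$. Since $\sum_r\langle r\rangle^{-2}<4$, all audits are this accurate with probability at least $1-\delta/2$. An accurate audit passes if $|\mu|>\gamma_r$, and fails if $|\mu|\le\gamma_{r+1}$.

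**Step 2. The batches.** Call $r\in[r_\epsilon]$ *live* if $F_{r+1}\ne F_{r-2}$. At most three live steps share a value of $|F_{r-2}|$. Indeed, if $r$ is live and $r'\ge r+3$, then $F_{r'-2}\subseteq F_{r+1}\subsetneq F_{r-2}$.

For live $r$, let $U_r$ be the set of arms that occur in $F_{r-2}$. Define the deterministic numbers

$$N_r^\circ=\min\{|U_r|,\bar K\},\qquad n_r^\circ=160\cdot9^r\log(4N_r^\circ L/\delta).$$

Call $r$ *bad* if some batch of size at least $n_r^\circ$, drawn at any time, errs by more than $\gamma_r/2$ on an arm of $U_r$ that it estimates. Each power of two is the size of at most one batch. Apply Lemma 4.1 conditionally on the history when that batch is drawn, and sum over the powers of two. This gives

$$\mathbb P(r\text{ is bad})\le4L\min\{|U_r|,5^d\}\Big(\frac\delta{4N_r^\circ L}\Big)^5.$$

If $N_r^\circ=|U_r|$, the right side is at most $\delta/(256|F_{r-2}|^2)$, because $|F_{r-2}|\le|U_r|^2$. Otherwise $N_r^\circ=2^dr_\epsilon$, and it is at most $\delta/(256r_\epsilon)$. The sum over live steps is at most $(\pi^2/2+1)\delta/256<\delta/2$.

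**Step 3. Induction.** Assume that all audits are accurate and no live step is bad. Both claims hold for $r=0$, and $F_{-1}=E_{-1}$. Suppose they hold before step $r$.

If $r$ is not live, then $F_{r-2}=E_{r-1}=F_{r+1}$. No audit passes, nothing changes, and both claims persist.

Let $r$ be live. From $F_{r-2}\subseteq E_{r-2}$ we get $n_r\ge n_r^\circ$. From $E_{r-1}\subseteq F_{r-2}$ we get $A_{r-1}\subseteq U_r$. The latest batch has size at least $n_r$ and estimates every arm of $A_{r-1}$. Hence

$$|\hat\mu-\mu|\le\gamma_r\quad\text{on }E_{r-1}. \tag{8}$$

So a flagged pair has $|\mu|>\gamma_r$, and its estimated margin has the correct sign. An unflagged pair has $|\mu|\le3\gamma_r$. If a pair is flagged, the audit passes. If none is flagged, the update would change nothing. In either case $E_r$ is given by the update rule.

Every arm rejected at this step has $\Delta^\star>\gamma_r$, so it is dominated and occurs in no pair of $F_r$. No pair of $F_r\subseteq E_{r-1}$ is flagged. Therefore $F_r\subseteq E_r$.

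Let $k$ be dominated and still unrejected. The pair $(k,k^\star)\in E_{r-1}$ has a nonnegative margin, so flagging it would have rejected $k$. It is therefore unflagged and remains in $E_r$, which proves (b). This also shows that $\Delta_k^\star\le3\gamma_r$. Thus every pair of $E_r$ has $D\le3\gamma_r=\gamma_{r-1}$, which completes (a). ∎

On this event the algorithm succeeds. Its output contains $\mathcal P_\star$ by (b). If the output contains a dominated arm $k$, then the final $E_r$ contains $(k,k^\star)$. So $r=r_\epsilon$, and (a) gives $\Delta_k^\star\le\gamma_{r_\epsilon-1}\le\epsilon$.

### A.4 Proof of Theorem 5.1

Work on the event of Lemma A.5. We first show that every executed step satisfies

$$g_k\le54\gamma_r\quad\text{for all }k\le|A_{r-2}|. \tag{9}$$

For $r\le2$, this follows from $g_k\le\sigma$. For $r\ge3$, we have $E_{r-2}\subseteq F_{r-3}$, so the arms of $A_{r-2}$ have gaps at most $2\gamma_{r-3}=54\gamma_r$ by Lemma A.4. Clipping preserves this bound, because $\epsilon<9\gamma_r$ for $r\le r_\epsilon$.

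A batch drawn at step $r$ uses at most $3\min\{N_r,d\}\,n_r$ pulls. By (2), (9) and Lemma B.4, the batches with $N_r\le d$ use at most

$$C\sum_{k\le d}\log\frac{kL}\delta\sum_{r:\,g_k\le54\gamma_r}9^r\lesssim\sigma^2\sum_{k\le d}\frac{\log(kL/\delta)}{g_k^2}$$

pulls. The batches with $N_r>d$ have sizes that are distinct powers of two. Together they use at most $6d$ times the largest of these sizes. By (9), this is at most

$$Cd\sigma^2\max_{d<k\le\bar K}\frac{\log(kL/\delta)}{g_k^2}\lesssim\sigma^2H(g).$$

Finally, every executed step has $g_1\le54\gamma_r$. By Lemma B.4, the audits use at most $C\sigma^2\big(\log(L/\delta)+\iota(g_1)\big)/g_1^2$ pulls. ∎

### A.5 Proof of Theorem 5.2

Put $\omega_k=\log(kL/\delta)$ for $k\le d$ and $\omega_k=d/k$ for $k>d$, so that $G(g)=\sum_{k\le\bar K}\omega_k/g_k$. By (2) and the harmonic sum,

$$\min\{N,d\}\log(4NL/\delta)\lesssim\sum_{k\le N}\omega_k. \tag{10}$$

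Step 1 makes $O(d\log(\bar KL/\delta))$ pulls, which gives the last term of the theorem. By (10), $d\log(\bar KL/\delta)\lesssim\sigma G(g^\star)$, which gives the theorem's final claim.

At a step $r\ge2$, every pulled arm occurs in $E_{r-1}\subseteq F_{r-2}$, so its regret is at most $9\gamma_r$. If the step incurs any regret, then $\bar g_1\le9\gamma_r$. Together with (9), this gives $g_k^\star\le54\gamma_r$ for all $k\le N_r$. By (10) and Lemma B.4, the batches at these steps have total regret at most

$$C\sigma\sum_{k\le\bar K}\omega_k\sum_{r:\,g_k^\star\le54\gamma_r}3^r\lesssim\sigma^2G(g^\star).$$

By Lemma B.4 again, the audits at these steps have regret at most $C\sigma^2\big(\log(L/\delta)+\iota(\bar g_1)\big)/\bar g_1$. Since $g_1^\star=\bar g_1$, the part with $\log(L/\delta)$ is absorbed by $\sigma^2G(g^\star)$. ∎

### A.6 Proof of Corollary 5.4

Necessity follows from Theorems 3.3 and 5.3, since $\delta<1/4$.

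For sufficiency, run `PFIwA` with precision $g_1\ge\epsilon$ in place of $\epsilon$. This does not increase $\bar K$. Every instance of $\mathcal I(g)$ has a profile that is coordinatewise at least $g$, and $H$ and $G$ are nonincreasing in the profile. With this precision, $\iota(x)\le\log(x/g_1)$, so $\iota(x)/x^s\le g_1^{-s}$ for $x\ge g_1$ and $s\in\{1,2\}$. The additive terms in Theorems 5.1 and 5.2 are therefore absorbed by $H(g)$ and $G(g)$. ∎

### A.7 Proof of Theorem 5.5

At each step, apply Lemma 4.2 conditionally on the past, with $U$ the set of dominated arms in $A_{r-1}$. The total failure probability is at most $\sum_r2\delta/(8\langle r\rangle^2)<\delta$. Outside this event, (8) holds at every step. The argument following (8) then gives the invariant of Lemma A.5, and hence success and (9).

Let $N=|A_{r-1}|$ or $N=|U|$. By Lemma 4.2, the corresponding set receives at most

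$$C\,9^r\Big(\sum_{k\le\min\{N,d\}}\log\frac{dL\langle r\rangle}\delta+\sum_{d<k\le N}\frac dk\Big) \tag{11}$$

pulls at step $r$.

For $N=|A_{r-1}|$, every index in (11) has $g_k\le54\gamma_r$. Summing over $r$ with Lemma B.4 gives the sample bound.

For $N=|U|$ and $r\ge2$, every index in (11) has $\bar g_k\le9\gamma_r$, and each pull has regret at most $9\gamma_r$. Lemma B.4 bounds the total by $C\sigma^2\Psi_1(\bar g)$. Step 1 gives the remaining term. ∎

## B Technical Lemmas

**Lemma B.1 (Bhaskara et al., 2023, Theorem 3.6).** *Every finite set of vectors in $\mathbb R^d$ has a subset of at most $3d$ vectors, computable in polynomial time, that represents each vector of the set with coefficients of Euclidean norm at most $1$.*

**Lemma B.2 (Uniform convergence over quadrics).** *Let $\nu$ be the empirical measure of $q$ independent draws from a law $\Gamma$ on $\mathbb R^p$. Then*

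$$\mathbb E\sup_f|\nu(f>0)-\Gamma(f>0)|\le Cp/\sqrt q,$$

*where $f$ ranges over polynomials of degree at most 2.*

*Proof.* The positivity sets of a vector space of functions of dimension $m$ have VC dimension at most $m$ (Dudley, 1978). For a class of VC dimension $m$, the expected supremum is at most $C\sqrt{m/q}$ (Vershynin, 2018, Theorem 8.3.23). Here $m=\binom{p+2}2$. ∎

**Lemma B.3 (Reverse Markov inequality).** *If $0\le X\le\Omega$ and $\mathbb EX\ge\Omega/3>0$, then $\mathbb P(X\ge\Omega/9)\ge1/4$.*

*Proof.* We have $\mathbb EX\le\frac\Omega9+\frac{8\Omega}9\mathbb P(X\ge\Omega/9)$. ∎

**Lemma B.4 (Sums over steps).** *Let $x\in[\epsilon,\sigma]$ and $s\in\{1,2\}$. Summing over $r\in[r_\epsilon]$ with $x\le54\gamma_r$,*

$$\sum_r3^{sr}\lesssim(\sigma/x)^s,\qquad\sum_r3^{sr}\log\langle r\rangle\lesssim(\sigma/x)^s\big(1+\iota(x)\big).$$

*Proof.* Let $r_x$ be the largest index in the sum. Then $3^{r_x}\le54\sigma/x$, which gives the first bound.

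If $r_x<r_\epsilon$, then $3^{r_x}>18\sigma/x$. Since $3^{r_\epsilon}\le9\sigma/\epsilon$, in all cases $3^{r_\epsilon-r_x}\le x/\epsilon$. Hence $\log\langle r_x\rangle\lesssim1+\iota(x)$. The second bound follows from $\langle r\rangle\le\langle r_x\rangle(1+r_x-r)$ and the geometric decay of the weights. ∎

## C Limitation

- Optimality is in the worst case over instances with a given gap profile. A particular set of contexts or a particular noise covariance can be easier. Lemma A.1 uses parameters whose norm grows with $K$, and Lemma A.3 uses noise that is fully correlated across objectives.
- The lower bounds need (1). In particular, for $L=1$ the factor $\log k$ in the first $d$ terms is not claimed to be necessary.
- The upper bounds hold with probability $1-\delta$, and we do not prove versions in expectation. We do not know whether one algorithm can combine the sample bound of Theorem 5.1 with the regret bound of Theorem 5.5.
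- The constants are large and have not been optimized, and we report no experiments.
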